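# How much independence the oldest SGD algorithm needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Kaczmarz algorithm draws its equations independently, its last iterate converges at the same optimal $O(1/T)$ rate as the average of its iterates. We determine how far the independence assumption can be weakened. If the equations are only $k$-wise independent, then for every fixed $k$ the worst-case error of the last iterate does not even tend to zero. The optimal rate returns when $k$ reaches order $\log T$, and no earlier. For the averaged iterate the threshold is much lower: it is of order $\sqrt{\log T}$.

## 1 Introduction

The Kaczmarz algorithm [15] solves a linear system by projecting its estimate onto one equation at a time. Strohmer and Vershynin [25] showed that a random choice of equations gives linear convergence, at a speed governed by the condition number. With this choice the algorithm is an instance of stochastic gradient descent (SGD) [18].

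Guarantees that are free of the condition number took longer. An $O(1/T)$ bound for the average of $T$ iterates is classical, but implementations usually return the last iterate. Its known rate improved from $T^{-1/4}$ [12] to $T^{-1/2}$ [3] and $T^{-3/4}$ [8], until Dereziński and Dong [9] reported the optimal bound $3/(T+1)$. Schliserman and Koren [24] have since extended the $O(1/T)$ rate to larger step sizes and, up to logarithms, to smooth convex losses.

Both of the last two proofs use randomness through a symmetry: deleting some updates from a run leaves a shorter run with the correct distribution. This concerns the joint law of essentially all $T$ samples. Many randomized algorithms need far less, and work as soon as any $k$ of their random choices are independent, for a small $k$. One might hope to strengthen the theorem of [9] in the same way. We find out how much of this is possible.

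**Theorem 1.1.** *Run the randomized Kaczmarz algorithm for $T$ steps with $k$-wise independent equations. The least $k$ that guarantees error $O(1/T)$ on every consistent system is*

$$\Theta(\log T)\ \text{ for the last iterate},\qquad \Theta\big(\sqrt{\log T}\big)\ \text{ for the averaged iterate}.$$

*For fixed $k\ge2$, the worst-case error of the last iterate is bounded below independently of $T$, while that of the averaged iterate is $T^{-1+\Theta(1/k)}$.*

So averaging, which gains only a constant factor in the worst case under independent sampling, becomes essential under limited independence. In our example for the last iterate, the first $T-1$ equations are fully independent, and the final one is independent of any $k-1$ of them. That one step raises the expected error from $O(1/T)$ to $2^{-O(k)}$.

Section 2 formulates the problem and gives a simple first example. Section 3 contains the main results and their proofs, and Section 4 discusses what remains open.

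## 2 Limited independence: A first example

**Background and problem formulation.** We change only the joint law of the samples.

**Definition 2.1.** Let $A$ be an $m\times n$ matrix with nonzero rows $a_i^\top$, and let $b=Ax^*$ with $x^*\neq0$. The *$k$-wise independent Kaczmarz algorithm* starts at $x^{(0)}=0$ and computes

$$x^{(t)}=x^{(t-1)}-\frac{a_{i_t}^\top x^{(t-1)}-b_{i_t}}{\|a_{i_t}\|^2}\,a_{i_t},\qquad t=1,\dots,T.$$

Here $\Pr[i_t=i]=\|a_i\|^2/\|A\|_F^2$, and any $k$ or fewer of the indices are mutually independent. Let $\mathrm{Last}_k(T)$ and $\mathrm{Avg}_k(T)$ be the suprema, over all such systems and index distributions, of

$$\frac{\mathbb E\,\|A(\hat x-x^*)\|^2}{\|A\|_F^2\,\|x^*\|^2}$$

for $\hat x=x^{(T)}$ and $\hat x=\frac1T\sum_{t=1}^Tx^{(t)}$, respectively.

Normalize $\|x^*\|=1$ and put $\Delta_t=x^{(t)}-x^*$ and $\bar\Delta=\frac1T\sum_{t=1}^T\Delta_t$. If $P_t$ is the orthogonal projection onto $a_{i_t}$, then

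$$\Delta_t=(I-P_t)\Delta_{t-1},\qquad \|\Delta_0\|=1,\qquad H:=\mathbb E P_t. \tag{1}$$

Since $H=A^\top A/\|A\|_F^2$, the two errors are $\mathbb E\|\Delta_T\|_H^2$ and $\mathbb E\|\bar\Delta\|_H^2$, where $\|v\|_H^2=v^\top Hv$.

Process (1) makes sense for any identically distributed positive contractions, that is, symmetric matrices with $0\preceq P_t\preceq I$. Theorem 3.1 of [9] states that for a random positive contraction $B$, the map $\Phi(X)=\mathbb E[BXB]$ satisfies $\|\Phi^T-\Phi^{T+1}\|_{\mathrm{op}\to\mathrm{op}}\le3/(T+1)$. For $B=I-P_1$ we have $H\preceq I-\Phi(I)$. Hence, under full independence,

$$\mathbb E\|\Delta_T\|_H^2\le\frac3{T+1}\qquad\text{and}\qquad\sum_{t\ge0}\mathbb E\|\Delta_t\|_H^2\le1, \tag{2}$$

where the second bound follows by telescoping.

**Question 2.2.** *How large must $k$ be for these $O(1/T)$ guarantees to survive?*

**Earlier work on limited independence.** Such thresholds are known for other algorithms. For example, linear probing works with 5-wise independent hashing [20] and can fail with 4-wise independence [21]. The lower bounds closest to ours in spirit concern random walks [6], Boolean functions [5] and bucket sizes [17]. In numerical linear algebra, trace moments are used to build subspace embeddings from limited independence [19]. Other departures from i.i.d. sampling have been studied for our algorithms, including cyclic Kaczmarz [26] and block-cyclic SGD [11]. We know of no earlier answer to Question 2.2 for either iterate.

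**An initial result via secret sharing.** The obstruction is easiest to see for projections of arbitrary rank, as in block Kaczmarz. The iterate can compute the sum of $k$ random labels, although any $k-1$ of the labels reveal nothing about it. The other samples may then depend on that sum.

We will twice use the following estimate, valid for $T\ge2k^2$ and $\theta=k/(2T)$:

$$\binom{\lfloor T/2\rfloor}{k}\theta^k(1-2\theta)^T\ge\Big(\frac T{3k}\Big)^k\Big(\frac k{2T}\Big)^k4^{-k}=24^{-k}. \tag{3}$$

**Proposition 2.3.** *For $T\ge2k^2$ there are identically distributed, $k$-wise independent orthogonal projections, and a unit vector $\Delta_0$, for which both $\mathbb E\|\Delta_T\|_H^2$ and $\mathbb E\|\bar\Delta\|_H^2$ are at least $96^{-k}/16$.*

*Proof.* Let $\Gamma=(\mathbb Z_{2T})^T$. Index the coordinates by pairs $(j,\gamma)$ with $0\le j\le k$ and $\gamma\in\Gamma$, and let $\Delta_0$ be the basis vector at $(0,0)$. There are two kinds of steps.

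- A step has type $j\in\{1,\dots,k\}$ with probability $\theta=k/(2T)$ for each $j$. It carries a uniform label $g\in\Gamma$. For every $\gamma$, it replaces coordinates $(j-1,\gamma)$ and $(j,\gamma+g)$ by their average.
- Otherwise the step is an *exit*, with a uniform label $z\in\mathbb Z_{2T}$. It zeroes every coordinate $(k,\gamma)$ such that $z$ is not an entry of $\gamma$.

Draw all types and labels independently. Put $t_0=0$ and $t_{k+1}=T+1$. Consider the event that there are times $t_1<\dots<t_k\le T/2$ such that step $t_j$ has type $j$, and, for $0\le j\le k$, no step of type $j$ or $j+1$ lies strictly between $t_j$ and $t_{j+1}$. These times are unique, so the event has probability at least $24^{-k}$ by (3).

On this event, let $\gamma^*$ be the sum of the labels at $t_1,\dots,t_k$. Replace the label of each exit step $t$ by $\gamma_t^*$.

Condition on the types. A set of at most $k$ steps that includes an exit must omit some $t_j$. So $\gamma^*$ is uniform and independent of the non-exit labels in the set. This proves $k$-wise independence.

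All coordinates stay nonnegative, so coordinate $(k,\gamma^*)$ is at least $2^{-k}$ at time $t_k$. No later step changes it. A fresh sample would zero it with probability at least $1/4$. Thus both errors are at least $\frac14\cdot4^{-k-1}$ on our event. ∎

**What changes for single equations.** This example updates exponentially many coordinates at once. A rank-one step acts in only one direction, so the construction does not apply to the Kaczmarz algorithm. We will see that the conclusion survives for the last iterate and fails for the average.

## 3 Main results and their proofs

**Notation.** We write $[d]=\{1,\dots,d\}$ and $e_v$ for a standard basis vector. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 3.1 (Lower bounds).** *For all $k,T\ge1$,*

$$\mathrm{Last}_k(T)\ge\frac{16^{-k}}{200\,k^{3/2}},\qquad \mathrm{Avg}_k(T)\ge\frac cT\Big(1+200^{-k}\,T^{1/(k+3)}\Big).$$

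*When $T>2k^2$, the first bound holds even if $i_1,\dots,i_{T-1}$ must be fully independent.*

**Theorem 3.2 (Upper bounds).** *For all $T\ge1$ and even $k\ge2$,*

$$\mathrm{Last}_k(T)\le\frac7T+Ck^4\,2^{-k/2}\,T^{10/k},\qquad \mathrm{Avg}_k(T)\le\frac1T\Big(3+Ck^8\,2^{-k/2}\,T^{20/k}\Big).$$

### 3.1 Implications for Kaczmarz and SGD

Both errors are nonincreasing in $k$. Substituting into the two theorems gives the thresholds.

**Corollary 3.3.** *Fix $C_0\ge8$. Let $k_{\rm last}$ and $k_{\rm avg}$ be the least values of $k$ for which $\mathrm{Last}_k(T)\le C_0/T$ and $\mathrm{Avg}_k(T)\le C_0/T$. For large $T$,*

$$\big(\tfrac14-o(1)\big)\log_2T\le k_{\rm last}\le(2+o(1))\log_2T,$$

$$\tfrac13\sqrt{\log_2T}\le k_{\rm avg}\le7\sqrt{\log_2T}.$$

The square root comes from balancing $2^{-\Theta(k)}$ against $T^{\Theta(1/k)}$. For small $k$, Appendix A.3 adds the bound $\mathrm{Avg}_2(T)=O(T^{-1/5})$, which completes Theorem 1.1.

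In the general setting of [9], the two thresholds have the same order.

**Corollary 3.4.** *For identically distributed, $k$-wise independent positive contractions with $k$ even, both errors of process (1) are at most $6/T+16\,T\,2^{-k/2}$. With Proposition 2.3, the threshold in this class is $\Theta(\log T)$ for both iterates.*

**Square systems.** The quantities in Definition 2.1 do not change if $A$ must be square and invertible, as in [9]. Indeed, the matrix $[A\ \ \delta\,\mathrm{diag}(\|a_i\|)]$ has independent rows and the same sampling probabilities. On its row space it defines an invertible system, whose solution has norm at most $\|x^*\|$. Its residuals and Frobenius norm converge to the original ones as $\delta\to0$.

**Uniform sampling.** The probabilities in our examples are rational. After normalizing and duplicating rows, the lower bounds therefore apply to least-squares SGD with unit-norm features, uniform sampling and step size one.

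### 3.2 Proof of the lower bounds

First take $A=I_{T+1}$ and $x^*=e_1$, with independent sampling. The first row is missed with probability at least $1/3$, so

$$\mathrm{Last}_k(T),\ \mathrm{Avg}_k(T)\ge\frac1{6T}. \tag{4}$$

We also need a binomial estimate. The sequence $s_j=j!\exp(j)/j^j$ is increasing and satisfies $s_j\le3\sqrt j$. Hence, for integers $1\le\ell<N$,

$$\Pr[\mathrm{Bin}(N,\ell/N)=\ell]=\frac{s_N}{s_\ell\,s_{N-\ell}}\ge\frac1{3\sqrt\ell}. \tag{5}$$

**A layered system.** Rescaling a row changes its probability but not its projection, so we may specify directions and probabilities separately. The coordinates are a sink $o$ and nodes $(j,\alpha)$, where $0\le j\le k$ and $\alpha\in[d]$. The rows are as follows.

- *Edges of type $j\in[k]$.* For each label $(\alpha,\alpha')\in[d]^2$, the row $e_{j-1,\alpha}-e_{j,\alpha'}$ has probability $\theta/d$. Its tail is $(j-1,\alpha)$ and its head is $(j,\alpha')$.
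- *Exits.* For each label $\alpha\in[d]$ there is a row of probability $\rho$. It is $e_{k,\alpha}-e_o$ in the example for the last iterate, and $e_{k,\alpha}$ in the example for the average.
- *The idle row* $e_o$ has the remaining probability.

Set $x^*=-e_{0,1}$, so that $\Delta_0=e_{0,1}$. Every step averages two coordinates or zeroes one, so $\Delta_t$ stays entrywise nonnegative.

A *clean path* in a sequence of $N$ rows consists of times $0=t_0<t_1<\dots<t_{k+1}=N+1$ and nodes $v_0=(0,1),v_1,\dots,v_k$ such that:

- for $1\le j\le k$, the row at time $t_j$ is the edge with tail $v_{j-1}$ and head $v_j$;
- for $0\le j\le k$, no edge incident to $v_j$ is drawn strictly between $t_j$ and $t_{j+1}$.

There is at most one clean path. Write $v_k=(k,Z)$ if it exists, and set $Z=0$ otherwise. Each edge of the path passes on at least half of the value at its tail. Therefore

$$\Delta_t(k,Z)\ge2^{-k}\quad\text{if }t_k\le t\le N\text{ and exit }Z\text{ is not drawn during }(t_k,t]. \tag{6}$$

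Suppose the rows are independent, and reveal them in order. A clean path with prescribed times then has probability at least

$$\theta^k(1-2\theta)^{N-k}. \tag{7}$$

If $\rho=\theta$, this bound holds even if we also forbid exit $Z$ after $t_k$, because $v_k$ has no outgoing edges.

The endpoint $Z$ will play the role of the secret sum. The next lemma builds a label that points to it with probability independent of $d$. Let $\tau$ record the type of each step (edge of type $j$, exit, or idle). Let $Y_j$ be the list of labels at the steps of type $j$. Given $\tau$, all labels are independent and uniform.

**Lemma 3.5 (Hidden pointer).** *From $(\tau,Y_1,\dots,Y_k)$ and fresh randomness one can generate $U\in[d]$ such that:*

1. *$\Pr[U=Z\mid\tau,Y_1,\dots,Y_k]\ge2^{-k}$ whenever $Z\ne0$;*
2. *for each $j\in[k]$, conditionally on $\tau$, the label $U$ is uniform and independent of $(Y_l)_{l\ne j}$.*

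*Proof.* Fix $\tau$ and put $f(Y_1,\dots,Y_k,\alpha)=\mathbf 1[Z=\alpha]$. Let $E_j$ average over $Y_j$, and let $E_{k+1}$ average over $\alpha\in[d]$. We claim that, pointwise,

$$E_jf\le1/d\qquad(1\le j\le k+1). \tag{8}$$

This is clear for $j=k+1$. For $j\le k$, fix $\alpha$, the other lists, and the tails in $Y_j$. Suppose a clean path ends at $(k,\alpha)$.

Going forward, $t_l$ is the first time after $t_{l-1}$ at which an edge with tail $v_{l-1}$ is drawn. So the fixed data determine $t_1,\dots,t_j$. Going backward, $t_l$ is the last time before $t_{l+1}$ at which an edge with head $v_l$ is drawn. So the fixed data also determine $v_k,\dots,v_j$. The head drawn at time $t_j$ is uniform and must equal $v_j$, which proves (8).

We now remove the low-degree part of $f$, a standard way to enforce limited independence (compare [2]). Set

$$h=\prod_{j=1}^{k+1}(I-E_j)\,f.$$

The operators $E_j$ are commuting projections, so $E_jh=0$ for every $j$. The expansion of the product has $2^k$ terms with a minus sign, each at most $1/d$ by (8). Thus $h\ge f-2^k/d$. Define

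$$\Pr[U=\alpha\mid\tau,Y_1,\dots,Y_k]=\frac1d+2^{-k}h\ \ge\ 2^{-k}f.$$

These numbers are nonnegative, and they sum to one because $E_{k+1}h=0$. The inequality gives the first property, and $E_jh=0$ gives the second. ∎

*Proof of Theorem 3.1 for the last iterate.* If $T\le2k^2$, use (4). Otherwise set

$$N=T-1,\qquad\theta=\rho=\frac k{2N},\qquad d=\Big\lfloor\frac N{k(k+1)}\Big\rfloor.$$

Then $\frac1{4(k+1)}\le\theta d\le\frac1{2(k+1)}$. So the idle row has probability at least $1/2$, and $H\succeq\frac12e_oe_o^\top$.

Draw the first $N$ rows independently, and generate $U$ by Lemma 3.5. Draw the last row afresh, but if it is an exit, replace its label by $U$.

Given $\tau$, any $k-1$ of the first $N$ steps omit some edge type. By the second property of the lemma, $U$ is uniform and independent of the rows at those steps. Hence $i_T$ has the correct distribution and the sequence is $k$-wise independent.

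By (7) and (5), the probability of a clean path with no exit $Z$ during $(t_k,N]$ is at least

$$\binom Nk\theta^k(1-2\theta)^{N-k}\ge\frac{2^{-k}}{3\sqrt k}.$$

Given this event, the last row is exit $Z$ with probability at least $2^{-k}\theta d$. In that case (6) gives $\Delta_T(o)\ge2^{-k-1}$. Consequently,

$$\mathbb E\|\Delta_T\|_H^2\ge\frac{2^{-k}}{3\sqrt k}\cdot\frac{2^{-k}}{4(k+1)}\cdot\frac{4^{-k-1}}2\ge\frac{16^{-k}}{200\,k^{3/2}}.\qquad∎$$

One bad step cannot spoil the average. For that, we will give each exit a large expected number of appearances $\Lambda$, and arrange that exit $U$ never appears.

To see the idea, compare the counts $\{1,1,1,3\}$ and $\{0,2,2,2\}$. They have the same sum and the same sum of squares. If a word with these counts is randomly shuffled and relabeled, then two positions cannot distinguish the two cases. Yet in the second case a symbol is missing. The general version uses a Prouhet–Tarry–Escott identity, which we obtain by interpolation.

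**Lemma 3.6 (Missing symbol).** *Let $\Lambda\ge1$ be an integer, and let $W$ be a uniform word in $[d]^s$. Let $\mathcal G$ be the event that, for each $0\le i\le k$, at least $(\Lambda+k)^k$ symbols occur exactly $\Lambda+i$ times in $W$. There is a random pair $(W',U')\in[d]^s\times[d]$ such that the letters of $W'$ are uniform and $k$-wise independent, $U'$ is uniform, and*

$$\Pr[\alpha\text{ is absent from }W'\mid U'=\alpha]\ge\Pr[\mathcal G]\qquad\text{for all }\alpha\in[d].$$

*Proof.* By Lagrange interpolation, every polynomial $p$ of degree at most $k$ satisfies

$$p(0)=\sum_{i=0}^k(-1)^ic_i\,p(\Lambda+i),\qquad c_i=\binom{\Lambda+i-1}{i}\binom{\Lambda+k}{k-i}\le(\Lambda+k)^k.$$

Let the multiset $\mathcal A$ contain $c_i$ copies of $\Lambda+i$ for each even $i$. Let $\mathcal B$ contain one zero, and $c_i$ copies of $\Lambda+i$ for each odd $i$. These multisets have equal power sums of orders $0,\dots,k$.

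Form the multiset of the $d$ symbol counts of $W$. On $\mathcal G$ it contains $\mathcal A$, which we then replace by $\mathcal B$. Let $W'$ be uniform among the words with the resulting multiset of counts. Without the replacement, $W'$ would be a uniform word.

Fix $\ell\le k$ positions, and a pattern on them with $r$ distinct symbols of multiplicities $\ell_1,\dots,\ell_r$. Given the multiset of counts $\{n_1,\dots,n_d\}$, this pattern has probability

$$\frac1{(s)_\ell\,(d)_r}\sum_{\alpha_1,\dots,\alpha_r\text{ distinct}}\ \prod_{u=1}^r(n_{\alpha_u})_{\ell_u},$$

where $(x)_j$ is the falling factorial. This is a symmetric polynomial of degree at most $k$ in the counts. It is therefore determined by their first $k$ power sums, and the replacement leaves it unchanged. So the letters of $W'$ are uniform and $k$-wise independent.

Choose $U'$ uniformly among the symbols absent from $W'$, or uniformly from $[d]$ if there are none. On $\mathcal G$ some symbol is absent. The remaining claims follow because the law of $(W',U')$ is invariant under relabeling the symbols. ∎

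*Proof of Theorem 3.1 for the averaged iterate.* Let $\Lambda=\lfloor T^{1/(k+3)}\rfloor$. If $\Lambda<10^6k^2$, then $200^{-k}T^{1/(k+3)}\le5000$ and (4) suffices. Otherwise set

$$N=T,\qquad\theta=\frac k{2T},\qquad\rho=\frac\Lambda T,\qquad d=\Big\lfloor\frac T{2\Lambda}\Big\rfloor.$$

These parameters are admissible, since $d(k\theta+\rho)<1$.

*The sampling scheme.* Draw $\tau,Y_1,\dots,Y_k$ as under independent sampling, and generate $U$ by Lemma 3.5. Apply Lemma 3.6 with $s$ equal to the number of exit steps in $\tau$. Draw the list of exit labels from the conditional law of $W'$ given $U'=U$.

Condition on $\tau$ and consider at most $k$ steps. If none is an exit, their labels are independent and uniform. Otherwise the steps omit some edge type $j$. Then $U$ is uniform and independent of $(Y_l)_{l\ne j}$. So the exit list has the law of $W'$ and is independent of those lists. This proves $k$-wise independence, with the correct marginals.

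*The event $\mathcal G$ is likely.* Under independent sampling, let $X_i$ be the number of exits drawn exactly $\Lambda+i$ times. For $1\le l\le k$, the ratio of the $\mathrm{Bin}(T,\Lambda/T)$ probabilities at $\Lambda+l$ and $\Lambda+l-1$ is

$$\frac{\Lambda}{\Lambda+l}\cdot\frac{T-\Lambda-l+1}{T-\Lambda}\ge(1-k/\Lambda)^2.$$

Also $(1-k/\Lambda)^{2k}\ge1/2$. By (5), for $0\le i\le k$,

$$\mathbb EX_i\ge\frac d{6\sqrt\Lambda}\ge\frac T{24\Lambda^{3/2}}\ge6\Lambda^k\ge2(\Lambda+k)^k.$$

Changing one row changes $X_i$ by at most two. The Efron–Stein inequality [10] therefore gives $\mathrm{Var}\,X_i\le2T$. By Chebyshev's inequality and $T\ge\Lambda^{k+3}$,

$$\Pr[\mathcal G^c]\le\sum_{i=0}^k\frac{8T}{(\mathbb EX_i)^2}\le4608\,(k+1)\Lambda^{-k}\le\tfrac12\,24^{-k}.$$

*The error.* Let $\mathcal C$ be the event that there is a clean path with $t_k\le T/2$. By (7) and (3), $\Pr[\mathcal C]\ge24^{-k}$. By the two lemmas, the probability that $\mathcal C$ holds and exit $Z$ is never drawn is at least

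$$2^{-k}\,\mathbb E\big[\mathbf 1_{\mathcal C}\Pr[\mathcal G\mid\tau]\big]\ge2^{-k}\big(\Pr[\mathcal C]-\Pr[\mathcal G^c]\big)\ge\tfrac12\,48^{-k}.$$

On this event, (6) gives $\bar\Delta(k,Z)\ge2^{-k-1}$, and so $\|\bar\Delta\|_H^2\ge\rho\,4^{-k-1}$. Thus $\mathrm{Avg}_k(T)\ge192^{-k}\Lambda/(8T)$. Together with (4), this proves the claim. ∎

### 3.3 Upper bounds via a half derivative in time

We split the error vector into two parts. The first has low degree in the samples, so its second moments are the same as under full independence. The second is driven by an exponentially small input. The expansion is that of Aguech, Moulines and Priouret [1], also used by Bach and Moulines [4]. Forbes and Kelley [13] use a similar splitting in pseudorandomness.

**Lemma 3.7 (Low-degree expansion).** *Consider process (1) for identically distributed, $k$-wise independent positive contractions, where $k=2q$. There are random vectors $y_t,r_t,w_t$ with $\Delta_t=y_t+r_t$ and*

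$$r_0=0,\qquad r_t=(I-P_t)r_{t-1}+(H-P_t)w_{t-1}, \tag{9}$$

*such that*

$$\mathbb E\|y_T\|_H^2\le\frac3{T+1},\qquad\sum_{t=0}^T\mathbb E\|y_t\|_H^2\le1,\qquad\mathbb EF^2\le4\cdot2^{-k/2},$$

*where $F^2=\sum_{t=1}^T\big(\|w_{t-1}\|_H^2+\|w_{t-1}\|_{P_t}^2\big)$.*

*Proof.* Write each factor $I-P_s$ in $\Delta_t$ as $(I-H)+(H-P_s)$ and expand. Let $w_t^{(j)}$ collect the terms with exactly $j$ centered factors. Then $w_t^{(0)}=(I-H)^t\Delta_0$, and for $j\ge1$,

$$w_0^{(j)}=0,\qquad w_t^{(j)}=(I-H)w_{t-1}^{(j)}+(H-P_t)w_{t-1}^{(j-1)}.$$

Set $y_t=\sum_{j<q}w_t^{(j)}$ and $w_t=w_t^{(q-1)}$. Summing the recursions gives $y_t=(I-P_t)y_{t-1}-(H-P_t)w_{t-1}$, which implies (9).

Each expectation in the statement is a sum of terms involving at most $2q-1$ samples. We may therefore compute it under full independence. Distinct terms of the expansion are then orthogonal for the form $\mathbb E[u^\top Hv]$, because some centered factor occurs in only one of them. So the bounds on $y_t$ follow from (2).

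Next, $\mathbb E(H-P_t)^2\preceq H-H^2\preceq\frac12(2H-H^2)$. Hence, for $j\ge1$,

$$\mathbb E\|w_t^{(j)}\|^2\le\mathbb E\|w_{t-1}^{(j)}\|^2-\mathbb E\|w_{t-1}^{(j)}\|_{2H-H^2}^2+\tfrac12\mathbb E\|w_{t-1}^{(j-1)}\|_{2H-H^2}^2.$$

Let $\mu_j=\sum_{t=1}^T\mathbb E\|w_{t-1}^{(j)}\|^2_{2H-H^2}$. Telescoping gives $\mu_j\le\mu_{j-1}/2$, and likewise $\mu_0\le1$. Since $H\preceq2H-H^2$, we obtain $\mathbb EF^2\le2\mu_{q-1}\le4\cdot2^{-q}$. ∎

*Proof of Corollary 3.4.* By (9), $\|r_t\|\le\sum_{s\le t}\|(H-P_s)w_{s-1}\|$, so $\|r_t\|^2\le2TF^2$. Now apply the lemma to $\|\Delta_t\|_H^2\le2\|y_t\|_H^2+2\|r_t\|^2$. For the average, use convexity. ∎

The factor $T$ lost here is too large for the threshold $\sqrt{\log T}$. For rank-one projections we reduce the loss to $T^{O(1/k)}$. A single $P_t$ is a poor approximation of $H$, but along a slowly varying sequence of vectors the discrepancies cancel. We measure the variation by a discrete derivative of order one half.

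Define $\nabla:\mathbb R^T\to\mathbb R^T$ by $(\nabla z)_t=z_{t+1}-z_t$, with the convention $z_{T+1}=-z_1$. This operator is normal and invertible. Its eigenvectors are $(\omega^t/\sqrt T)_{t\le T}$ with $\omega^T=-1$, and its eigenvalues are $\omega-1$. Write $\nabla=QD$, where $D=(\nabla^\top\nabla)^{1/2}$ and $Q$ is a real orthogonal matrix commuting with $D$. Then

$$(D^{-1})_{tt}=\frac1T\sum_{j=1}^T\frac1{2\sin\frac{\pi(2j-1)}{2T}}\le\sum_{j=1}^{\lceil T/2\rceil}\frac1{2j-1}\le1+\ln T\le kT^{1/k}.$$

On sequences $\mathbf z=(z_1,\dots,z_T)\in\mathbb R^T\otimes\mathbb R^n$, define

$$\mathbf H=I_T\otimes H,\qquad\mathbf P=\mathrm{diag}(P_1,\dots,P_T),\qquad\mathbf D=D\otimes I_n,\qquad\mathbf M=\mathbf H+K\mathbf D,$$

where $K=32k^2T^{5/k}$. Cauchy–Schwarz in each of the $n$ coordinates gives

$$\|z_t\|^2\le(D^{-1})_{tt}\|\mathbf z\|_{\mathbf D}^2\le\beta\|\mathbf z\|_{\mathbf M}^2,\qquad\beta:=\frac1{32kT^{4/k}}. \tag{10}$$

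**Lemma 3.8 (Space-time approximation).** *Let $k$ be even, and let the $P_t$ be $k$-wise independent rank-one orthogonal projections with mean $H$. With probability at least $1-1/T$,*

$$-\tfrac12\mathbf M\preceq\mathbf P-\mathbf H\preceq\tfrac12\mathbf M. \tag{11}$$

This is the only step that uses rank one. Its proof is a trace moment estimate, given in Appendix A.2. The remaining step is deterministic. It adapts Kaplan's device of testing a parabolic equation against the Hilbert transform of its solution [16], with $Q$ in place of that transform.

**Lemma 3.9 (Deterministic bound).** *Let $0\preceq H\preceq I$, and let $P_1,\dots,P_T$ be orthogonal projections satisfying (11). For arbitrary vectors $w_t$, the solution of (9) satisfies*

$$\|r_T\|^2\le CK^2F^2,\qquad\sum_{t=0}^T\|r_t\|_H^2\le CK^4F^2.$$

*Proof.* Put $\mathbf r=(r_0,\dots,r_{T-1})$ and $\mathbf w=(w_0,\dots,w_{T-1})$, and let

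$$R=\|\mathbf r\|_{\mathbf M},\qquad G^2=\|r_T\|^2+\|\mathbf r\|_{\mathbf P}^2.$$

We first bound $G$. Abbreviate $r=r_{t-1}$, $w=w_{t-1}$ and $P=P_t$. Since $(I-P)P=0$,

$$\begin{aligned}\|r_t\|^2&=\|r\|^2-\|r\|_P^2+2\langle r,Hw\rangle-2\langle Pr,Hw\rangle+\|(H-P)w\|^2\\&\le\|r\|^2-\tfrac12\|r\|_P^2+2\|r\|_H\|w\|_H+4\|w\|_H^2+2\|w\|_P^2.\end{aligned}$$

Summing over $t$ gives

$$G^2\le4RF+8F^2. \tag{12}$$

Next we bound the half derivative. Because $r_0=0$, recursion (9) says that

$$(\nabla\otimes I)\mathbf r=-\mathbf P(\mathbf r+\mathbf w)+\mathbf H\mathbf w-e_T\otimes r_T.$$

Take the inner product with $\mathbf z=(Q\otimes I)\mathbf r$. The left side becomes $\|\mathbf r\|_{\mathbf D}^2$. The orthogonal matrix $Q\otimes I$ commutes with $\mathbf M$, so $\|\mathbf z\|_{\mathbf M}=R$. Moreover, $\mathbf P\preceq\frac32\mathbf M$ by (11), and $\|z_T\|\le R$ by (10). Therefore

$$\|\mathbf r\|_{\mathbf D}^2\le\sqrt{3/2}\,R(G+F)+RF+RG\le3R(G+F).$$

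Condition (11) also gives $\frac12\mathbf M\preceq\mathbf P+K\mathbf D$, so

$$\tfrac12R^2\le G^2+3KR(G+F). \tag{13}$$

If $R>F$, then (12) gives $G^2\le12RF$ and $G+F\le5\sqrt{RF}$. Inequality (13) then yields $R^2\le54KR\sqrt{RF}$. So in all cases $R\le54^2K^2F$.

The first claim now follows from (12). The second follows from $\sum_{t=0}^T\|r_t\|_H^2\le R^2+\|r_T\|^2$. ∎

*Proof of Theorem 3.2.* When (11) fails, use $\|\Delta_t\|_H^2\le1$. When it holds, use $\|\Delta_t\|_H^2\le2\|y_t\|_H^2+2\|r_t\|_H^2$. Lemmas 3.7–3.9 give

$$\mathbb E\|\Delta_T\|_H^2\le\frac1T+\frac6{T+1}+CK^22^{-k/2},$$

$$\mathbb E\|\bar\Delta\|_H^2\le\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t\|_H^2\le\frac{1+2+CK^42^{-k/2}}T.$$

Substituting $K=32k^2T^{5/k}$ completes the proof. ∎

## 4 Conclusions

The independence assumption behind the optimal last-iterate rate of [9] can be lowered to order $\log T$, and no further. For the averaged Kaczmarz iterate, the corresponding order is $\sqrt{\log T}$.

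**Why do the two thresholds differ?** In our examples, a $2^{-O(k)}$ share of the initial error is moved to a coordinate on which the other samples may depend. One step can then expose that share, so protecting the last iterate requires $2^{-O(k)}\lesssim1/T$. To spoil the average, the share must avoid correction for many steps. With rank-one updates, this gains only a factor $T^{\Theta(1/k)}$ over the rate $1/T$.

**What remains open?** We have found the order of both thresholds, but not their leading constants. For the last iterate, the bounds are $\frac14\log_2T$ and $2\log_2T$. Also, our lower bounds use specially designed sampling distributions. A particular $k$-wise independent family, such as random polynomials over a finite field [14], inherits the upper bounds and might do better.

## Appendix A: Moment bounds

### A.1 Preliminaries

We use the noncommutative Khintchine inequality with Buchholz's constant [7]. For symmetric matrices $X_t$, independent uniform signs $\varepsilon_t$ and even $k$, it states that

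$$\mathbb E\,\mathrm{tr}\Big(\sum_t\varepsilon_tX_t\Big)^k\le(k-1)!!\ \mathrm{tr}\Big(\sum_tX_t^2\Big)^{k/2}.$$

By standard symmetrization and $(k-1)!!\le k^{k/2}$, independent random symmetric matrices therefore satisfy

$$\mathbb E\,\mathrm{tr}\Big(\sum_t(X_t-\mathbb EX_t)\Big)^k\le(4k)^{k/2}\,\mathbb E\,\mathrm{tr}\Big(\sum_tX_t^2\Big)^{k/2}. \tag{14}$$

### A.2 Proof of Lemma 3.8

The argument follows Rudelson [22]; see [23] for scalar tail bounds under limited independence. Write $P_t=u_tu_t^\top$ with $\|u_t\|=1$, and set

$$\xi_t=\mathbf M^{-1/2}(e_t\otimes u_t),\qquad V=\sum_{t=1}^T\xi_t\xi_t^\top=\mathbf M^{-1/2}\mathbf P\mathbf M^{-1/2}.$$

Condition (11) is equivalent to $\|V-\mathbb EV\|_{\rm op}\le1/2$. By (10),

$$\|\xi_t\|^2=\sup_{\mathbf z\neq0}\frac{\langle u_t,z_t\rangle^2}{\|\mathbf z\|_{\mathbf M}^2}\le\beta.$$

Also $\mathbb EV\preceq I$, $\mathrm{tr}\,\mathbb EV\le T$ and $\mathrm{rank}\,V\le T$.

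Put $\nu=T^{1/k}$ and $\sigma=(\mathbb E\,\mathrm{tr}(V-\mathbb EV)^k)^{1/k}$. Each term of $\sigma^k$ involves at most $k$ samples, so we may estimate it under full independence. The triangle inequality gives $(\mathbb E\,\mathrm{tr}\,V^k)^{1/k}\le\sigma+\nu$.

We have $\sum_t(\xi_t\xi_t^\top)^2\preceq\beta V$. By (14), and Cauchy–Schwarz over the nonzero eigenvalues of $V$,

$$\sigma^k\le(4k\beta)^{k/2}\,\mathbb E\,\mathrm{tr}\,V^{k/2}\le(4k\beta)^{k/2}\sqrt T\,(\sigma+\nu)^{k/2}.$$

Thus $\sigma^2\le(\sigma+\nu)/(8\nu^3)$. Since $\nu\ge1$, this rules out $\sigma>\nu$, and hence $\sigma\le1/(2\nu)$. By Markov's inequality,

$$\Pr\big[\|V-\mathbb EV\|_{\rm op}>\tfrac12\big]\le(2\sigma)^k\le1/T.\qquad∎$$

### A.3 Pairwise independence

We show that $\mathrm{Avg}_2(T)=O(T^{-1/5})$. Let $\ell=\lceil T^{2/5}\rceil$. For $1\le s\le T-\ell$, put $\epsilon_s=\sum_{t=s+1}^{s+\ell}\|P_t\Delta_{t-1}\|^2$. Each summand equals $\|\Delta_{t-1}\|^2-\|\Delta_t\|^2$, so $\sum_s\epsilon_s\le\ell$.

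For $s<t\le s+\ell$, the triangle inequality gives $\|P_t\Delta_s\|\le\sum_{u=s+1}^t\|P_u\Delta_{u-1}\|\le\sqrt{\ell\epsilon_s}$. Consequently,

$$\|\Delta_s\|_H^2\le\ell\epsilon_s+\Big\|H-\frac1\ell\sum_{t=s+1}^{s+\ell}P_t\Big\|_F.$$

By pairwise independence and $\|P_t\|_F=1$, the last term has expectation at most $\ell^{-1/2}$. Bounding the final $\ell$ errors by one, we get

$$\mathrm{Avg}_2(T)\le\frac{\ell^2+\ell}T+\ell^{-1/2}=O(T^{-1/5}).\qquad∎$$
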